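# Tight Bounds on the Largest Set of Accepting States in Product Interval-valued Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many accepting states one choice of transition probabilities can create in the product of an Interval-valued Markov Chain (IMC) with a Deterministic Rabin Automaton (DRA). Dutreix and Coogan showed that one choice produces all potentially non-accepting states at once, and that this can fail for accepting states when the DRA has several Rabin pairs. We attach a conflict graph to each DRA and prove that its fractional chromatic number $\rho$ measures the failure exactly. For every fixed DRA, a fraction $1/\rho$ of the potentially accepting states of the reachable product can be made accepting in polynomial time. No larger fraction is always achievable. If $\rho>1$, achieving a larger constant fraction is NP-hard, even when all these states can be accepting together. The same threshold holds for the discounted probability of reaching an accepting state. We then find the exact cost of lowering $\rho$ by changing the automaton, when Rabin pairs may refer to the last letter read. For $n$ states, $k$ pairs and an integer $1\le r\le k$, obtaining $\rho\le r$ takes $n\,k_1!\cdots k_r!$ states in the worst case, where $k_1,\dots,k_r$ split $k$ as evenly as possible. A case study illustrates the results.

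## I. INTRODUCTION

*Interval-valued Markov Chains* (IMC) model stochastic systems whose transition probabilities are only known to lie in given ranges. To verify an $\omega$-regular property, one forms the product of the IMC with a *Deterministic Rabin Automaton* (DRA). Once all probabilities in the product are chosen, the property holds with the probability of reaching an accepting *Bottom Strongly Connected Component* (BSCC) [1]. Transitions can be switched on and off, so these components depend on the choice.

Dutreix and Coogan [2] handle this dependence through a structural result: one choice generates a set of non-accepting states containing those generated by every other choice. The same is true of accepting states if the DRA has one Rabin pair. For several pairs they give a counterexample and turn to an automaton for the complement.

Later work computes the satisfiability bounds without complementation [3], [4]. In particular, Weininger, Meggendorfer and Křetínský [4] obtain the upper bound in polynomial time by maximizing the probability of reaching the union of all potentially accepting components. Controlled models are also treated in [5], [6]. These methods do not ask how much of that union a single choice can realize. The question matters when the intervals are design freedom and one wants a large recurrent region, as in persistent surveillance, or wants the system to settle early. Arvelo and Martins [7] maximize the recurrent set under convex constraints, but a Rabin condition is not such a constraint.

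Our objective is to determine exactly how far the structural result of [2] extends. We define a *conflict number* $\rho$ for each DRA and prove the following.

- For every fixed DRA, a fraction $1/\rho$ of the potentially accepting states can be made accepting in polynomial time. The same fraction of the optimal discounted probability of reaching an accepting state can be attained (Theorem 1).
- For every fixed DRA this fraction is optimal, both as an existence guarantee and, unless P = NP, as an approximation ratio (Theorem 2 and Corollary 1). The possible values of $\rho$ are $1$ and all rationals from $2$ upwards (Proposition 1).
- Lowering $\rho$ to an integer $r$ by changing the automaton costs exactly $n\,k_1!\cdots k_r!$ states in the worst case, for pairs that may refer to the last letter (Theorem 3).

These results concern Markov Chains induced on the reachable product, that is, adversaries whose only memory is the automaton. They do not make the undiscounted satisfiability bounds hard to compute.

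The case $\rho=1$ corresponds to known automata theory. Closure of accepting cycles under union characterizes Streett conditions and the automata that admit them [8], [9]. Index appearance records, due to Safra, give a parity automaton with $n\,k!$ states [10], and Löding proved a factorial lower bound [11]. Theorem 3 extends these bounds to an exact formula for every $r$. Its proof combines the nested-component method familiar from [11], [12] with Dilworth's theorem. Graph coloring was previously linked to Rabin automata by Casares [13], for the different problem of minimization. To our knowledge, the threshold $1/\rho$ and the exact trade-off for $1<r<k$ are new.

Section II fixes notation and Section III states the problem. Section IV contains the results and their proofs, and Section V gives examples.

## II. PRELIMINARIES

An *IMC* is a tuple $\mathcal I=(Q,q_0,\check T,\hat T,\Sigma,L)$ where:

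- $Q$ is a finite set of states and $q_0\in Q$ is initial;
- $\check T\le\hat T$ map $Q\times Q$ to rationals in $[0,1]$, with $\sum_{q'}\check T(q,q')\le1\le\sum_{q'}\hat T(q,q')$ for all $q$;
- $L:Q\to\Sigma$ labels states by letters of a finite alphabet.

A *row* of $q$ is a probability distribution between $\check T(q,\cdot)$ and $\hat T(q,\cdot)$. Choosing one row at each state gives an *induced* Markov Chain.

A *DRA* is a tuple $\mathcal A=(S,\Sigma,\delta,s_0,Acc)$ where:

- $S$ is a finite set of states and $s_0\in S$ is initial;
- $\delta:S\times\Sigma\to S$ is the transition function;
- $Acc$ lists $k$ *Rabin pairs* $(E_i,F_i)$ with $E_i,F_i\subseteq\Sigma\times S$.

A *configuration* is a pair $(a,s)$ such that some word ending in $a$ leads from $s_0$ to $s$. A set of configurations *satisfies* pair $i$ if it meets $F_i$ and misses $E_i$. It is *accepting* if it satisfies some pair. An infinite word is accepted if the configurations it visits infinitely often form an accepting set. We assume that every DRA accepts some word.

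The DRAs of [2] are *state-based*: membership in $E_i$ and $F_i$ does not depend on the letter. Storing the last letter makes any DRA state-based. This multiplies the number of states by at most $|\Sigma|$ and only renames the configurations. The convention therefore matters only for the state counts in Section IV-C.

If a union of sets satisfies pair $i$, then so does any member that meets $F_i$. Hence

$$\text{a union of non-accepting sets is non-accepting.}\tag{1}$$

The *fractional chromatic number* $\chi_f(G)$ of a graph $G$ is the least total weight of a nonnegative weighting of its independent sets that covers each vertex with weight at least $1$.

**Fact 1** [14]. The number $\chi_f(G)$ is rational and lies between the clique number and the chromatic number. A homomorphism $G\to H$ implies $\chi_f(G)\le\chi_f(H)$. Every rational at least $2$ is the fractional chromatic number of a connected graph, for instance of a Kneser graph. Moreover, by linear programming duality:

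- (a) some random independent set contains each vertex with probability at least $1/\chi_f(G)$;
- (b) some rational probability vector $y$ on the vertices has $y(J)\le1/\chi_f(G)$ for every independent set $J$.

## III. PROBLEM FORMULATION

**Definition 1.** The *product* $\mathcal I\otimes\mathcal A$ is an IMC on pairs $\langle q,s\rangle$ with initial state $\langle q_0,s_0\rangle$. The transition from $\langle q,s\rangle$ to $\langle q',s'\rangle$ has the interval of $(q,q')$ if $s'=\delta(s,L(q'))$, and the interval $[0,0]$ otherwise. We keep only the states reachable along transitions with positive upper bound. A Markov Chain induced by the product is a *product Markov Chain*. We write $h(\langle q,s\rangle)=(L(q),s)$.

**Definition 2.** An *end component* is a set $C$ that is a BSCC of some product Markov Chain. It is *accepting* if $h(C)$ is accepting. For a product Markov Chain $\mathcal M$, the set $U^A_{\mathcal M}$ of *accepting states* is the union of its accepting BSCCs. The set of *potentially accepting states* is
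$$W=\bigcup_{\mathcal M}U^A_{\mathcal M}.$$

A *largest* set of accepting states, in the sense of [2], exists exactly when $U^A_{\mathcal M}=W$ for some $\mathcal M$.

We also measure how early accepting states are reached. Let $\tau(U)$ be the time of the first visit to $U$ from the initial state. For a rational $\lambda\in(0,1)$, with $\lambda^\infty=0$, put
$$V_\lambda(\mathcal M)=\mathbb E_{\mathcal M}\big[\lambda^{\tau(U^A_{\mathcal M})}\big],\qquad V^*_\lambda=\max_{\mathcal M}\ \mathbb E_{\mathcal M}\big[\lambda^{\tau(W)}\big].$$
Then $V_\lambda(\mathcal M)\le V^*_\lambda$. As $\lambda\to1$, $V_\lambda(\mathcal M)$ tends to the probability that the property holds in $\mathcal M$.

**Problem statement:** "Given a DRA $\mathcal A$, find the largest fraction of $|W|$, and of $V^*_\lambda$, that one product Markov Chain can be guaranteed to attain for every IMC. Decide whether an efficient algorithm can do better when better chains exist, and find how many states an equivalent DRA needs in order to improve the guarantee."

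## IV. BOUNDING THE SET OF ACCEPTING STATES IN A PRODUCT IMC

The *configuration graph* of $\mathcal A$ has an edge from $(a,s)$ to $(b,\delta(s,b))$ for each configuration $(a,s)$ and letter $b$. A *loop* is the set of configurations on a closed walk of positive length. If $C$ is an end component, then $h(C)$ is a loop.

**Definition 3.** The *conflict graph* $G_{\mathcal A}$ has the accepting loops as vertices. Two of them are adjacent if they share a configuration and their union is non-accepting. The *conflict number* is
$$\rho(\mathcal A)=\chi_f(G_{\mathcal A}).$$

The loops satisfying a given pair form an independent set, so $1\le\rho(\mathcal A)\le k$. We write $\rho$ when the automaton is clear.

We first show that the fraction $1/\rho$ is achievable, then that it is optimal. Finally, we compute the cost of lowering $\rho$.

### A. Achieving the Fraction $1/\rho$

The first lemma collects standard properties of end components; see [2], [15].

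**Lemma 1.**

- (a) Pairwise disjoint end components are BSCCs of one product Markov Chain, whose rows outside them may be chosen freely.
- (b) The union of two intersecting end components is an end component.
- (c) The maximal end components inside a given set of states, with rows realizing them, can be computed in polynomial time.

*Proof.* Rows at different states are chosen independently, which gives (a). For (b), use the average of the two realizing rows on the intersection and the given rows elsewhere. The union is then closed and strongly connected.

For (c), start with the given set as the only candidate. From a candidate $Z$, repeatedly delete states having no row supported in $Z$. Draw an edge $x\to x'$ if some row of $x$ supported in $Z$ is positive at $x'$. Split $Z$ into strongly connected components and repeat. All tests are linear programs, and no step cuts an end component contained in a candidate. A nonempty candidate that no longer changes is an end component, realized by averaging at each state the rows that witness its edges. ∎

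Call an accepting end component *maximal* if no other accepting end component contains it. The union of these components is $W$.

**Lemma 2.** The maximal accepting end components can be listed in polynomial time. If two distinct ones $C,C'$ intersect, then $h(C)$ and $h(C')$ are adjacent in $G_{\mathcal A}$.

*Proof.* Suppose $C$ is maximal and $h(C)$ satisfies pair $i$. Among the states outside $h^{-1}(E_i)$, the maximal end component containing $C$ also satisfies pair $i$, so it equals $C$. It thus suffices to apply Lemma 1(c) once per pair, keep the accepting results, and discard those properly contained in others.

If $C\ne C'$ intersect, then $C\cup C'$ is a larger end component by Lemma 1(b). It is therefore non-accepting, and the accepting loops $h(C),h(C')$ share a configuration. ∎

For an independent set $J$ of $G_{\mathcal A}$, let $U_J$ be the union of the maximal accepting end components $C$ with $h(C)\in J$. By Lemma 2 these components are pairwise disjoint.

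> **Algorithm 1: Selection of accepting states**
>
> **Input:** a product IMC, a product Markov Chain $\mathcal M_0$, and weights $w\ge0$ on $W$.
>
> 1. List the maximal accepting end components.
> 2. Choose an independent set $J$ of $G_{\mathcal A}$ that maximizes $w(U_J)$.
> 3. On $U_J$, replace the rows of $\mathcal M_0$ by rows realizing these components. Return the resulting chain.

**Theorem 1.** Fix a DRA $\mathcal A$ and a rational $\lambda\in(0,1)$. Given an IMC, one can compute in polynomial time product Markov Chains $\mathcal M$ and $\mathcal M'$ such that
$$|U^A_{\mathcal M}|\ge\frac{|W|}{\rho(\mathcal A)},\qquad V_\lambda(\mathcal M')\ge\frac{V^*_\lambda}{\rho(\mathcal A)}.\tag{2}$$

*Proof.* Since $\mathcal A$ is fixed, step 2 examines a constant number of sets. Draw $J$ as in Fact 1(a). Each state of $W$ belongs to a maximal accepting end component, so it lies in $U_J$ with probability at least $1/\rho$. The set chosen in step 2 therefore has $w(U_J)\ge w(W)/\rho$. By Lemma 1(a), all of $U_J$ is accepting in the output. Unit weights give $\mathcal M$.

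For $\mathcal M'$, we first find a chain $\mathcal M_0$ attaining $V^*_\lambda$. Any chain does so if the initial state $x_0$ lies in $W$. Otherwise we use the usual linear program for discounted visit counts. It has variables $f(x,x')\ge0$ for $x\notin W$. With $f(x)=\sum_{x'}f(x,x')$, its constraints are
$$f(x)=\mathbf 1_{x=x_0}+\lambda\sum_{z\notin W}f(z,x),\qquad \check T(x,x')f(x)\le f(x,x')\le\hat T(x,x')f(x),$$
where the bounds are those of the product. It maximizes $\lambda\sum_{x\notin W,\,x'\in W}f(x,x')$. The feasible points are exactly the discounted transition counts of product Markov Chains stopped at $W$. The rows are recovered as $f(x,\cdot)/f(x)$ where $f(x)>0$, and are arbitrary elsewhere.

Now run Algorithm 1 on $\mathcal M_0$ with
$$w(x)=\mathbb E_{\mathcal M_0}\big[\lambda^{\tau(W)}\,\mathbf 1\{W\text{ is first entered at }x\}\big].$$
These weights are obtained from a linear system and sum to $V^*_\lambda$. Only rows inside $W$ are changed, so the law of the path up to time $\tau(W)$ stays the same. A path that enters $W$ in $U_J$ is then at an accepting state. Thus $V_\lambda(\mathcal M')\ge w(U_J)\ge V^*_\lambda/\rho$. ∎

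**Remark 1.** By (1) and Lemma 1(b), maximal *non-accepting* end components never intersect. The same argument then gives the fraction $1$, which recovers the largest non-accepting set of [2].

### B. Optimality of the Fraction $1/\rho$

An instance of *Set Splitting* is a finite set $X$ with a family $\mathcal Y$ of nonempty subsets covering $X$. It is *splittable* if $X$ has a partition $X_1\cup X_2$ such that both parts meet every $Y\in\mathcal Y$. Deciding this is NP-complete [16, problem SP4].

Fix $\mathcal A$ with $\rho>1$ and rationals $\lambda,\varepsilon\in(0,1)$. Take $y$ from Fact 1(b), and let $G$ be the subgraph of $G_{\mathcal A}$ induced by the support of $y$. This support has weight $1>1/\rho$, so $G$ has an edge. For each edge $e=\{\ell,\ell'\}$, fix a configuration $d_e\in\ell\cap\ell'$. For each vertex $\ell$, fix a closed walk $(d_{\ell,t})_t$ that visits exactly $\ell$, with $t$ taken modulo its length.

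From $(X,\mathcal Y)$ we build an IMC in which adjacent loops compete for the elements of $X$. Each state other than $q_0$ has a configuration as its *type* and is labeled by the letter of that configuration. The label of $q_0$ is arbitrary.

- **Tracks.** For each vertex $\ell$ there are states $x_{\ell,t}$ of type $d_{\ell,t}$, with transitions $x_{\ell,t}\to x_{\ell,t+1}$.
- **Padding states.** For each $\ell$ there are $K\,y(\ell)$ states $b$ of type $d_{\ell,0}$, with transitions $x_{\ell,-1}\to b\to x_{\ell,1}$.
- **Element states.** For each edge $e$ and each $u\in X$ there is a state $z_{e,u}$ of type $d_e$.
- **Set states.** For each edge $e$ and each endpoint $\ell$ of $e$, choose $t$ with $d_{\ell,t}=d_e$. For each $Y\in\mathcal Y$, add a state $c_{e,\ell,Y}$ of type $d_{\ell,t-1}$ and transitions
$$x_{\ell,t-2}\to c_{e,\ell,Y}\to z_{e,u}\to x_{\ell,t+1}\qquad(u\in Y).$$
- **Access paths.** With probability $y(\ell)$, the state $q_0$ starts a deterministic path through fresh states that reaches track $\ell$ at time $\Delta$. Its types follow a word leading from $s_0$ to a configuration of $\ell$. Prolonging these words along the closed walks makes $\Delta$ the same for all $\ell$.

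The transitions leaving set states and element states have interval $[0,1]$. All other listed transitions have fixed positive probabilities, and unlisted ones have interval $[0,0]$. A track state that precedes set states divides probability $\eta=\varepsilon(1-\lambda)$ equally among them. Every track state divides its remaining probability equally among its other successors.

Let $N_0$ be the number of non-padding states. We take for $K$ the least integer $K\ge N_0/\varepsilon$ that makes every $K\,y(\ell)$ integral. The construction takes polynomial time.

Every transition between typed states follows an edge of the configuration graph. The reachable product is therefore a copy of the IMC in which $h$ returns the type, and we identify the two. The *block* $B_\ell$ consists of the track, padding and set states of $\ell$.

**Lemma 3.** The accepting end components are exactly the sets
$$B_\ell\cup\{z_{e,u}: e\ni\ell,\ u\in X_e\},\tag{3}$$
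where $\ell$ is a vertex of $G$ and each $X_e\subseteq X$ meets every $Y\in\mathcal Y$.

*Proof.* Consider a set of the form (3). Send $c_{e,\ell,Y}$ uniformly to the states $z_{e,u}$ with $u\in Y\cap X_e$, and send those states back to track $\ell$. The set is then closed. It is strongly connected because $\mathcal Y$ covers $X$. Its image under $h$ is the accepting loop $\ell$.

Conversely, let $C$ be an accepting end component. It avoids $q_0$ and the fresh access states, which lie on no cycle. It meets a track, since every cycle does.

The predecessors of the padding and set states of $\ell$ lie on track $\ell$. So if $C$ meets $B_\ell$, it meets that track. It then contains all of $B_\ell$, because transitions leaving track states cannot be switched off. Let $\Lambda\ne\emptyset$ be the set of $\ell$ with $B_\ell\subseteq C$.

An element state $z_{e,u}\in C$ has a predecessor in $C$, so an endpoint of $e$ belongs to $\Lambda$. Hence $h(C)=\bigcup_{\ell\in\Lambda}\ell$. A path can pass from one block to another only through an element state of an edge joining them. Thus $\Lambda$ is connected in $G$.

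If $|\Lambda|\ge2$, then $h(C)$ is the union of the non-accepting sets $\ell\cup\ell'$ over the edges inside $\Lambda$. By (1) it is non-accepting, a contradiction. So $\Lambda=\{\ell\}$. Finally, each set state of $B_\ell$ has a successor in $C$, which is the condition on $X_e$. ∎

**Theorem 2.** Fix a DRA $\mathcal A$ with $\rho>1$ and rationals $\lambda,\varepsilon\in(0,1)$. There is a polynomial-time map from Set Splitting instances to IMCs with the following properties.

1. If the instance is splittable, some product Markov Chain has $U^A_{\mathcal M}=W$ and $V_\lambda(\mathcal M)=V^*_\lambda$.
2. Otherwise, every product Markov Chain has $U^A_{\mathcal M}\ne W$ and
$$|U^A_{\mathcal M}|\le\Big(\frac1\rho+\varepsilon\Big)|W|,\qquad V_\lambda(\mathcal M)\le\Big(\frac1\rho+\varepsilon\Big)V^*_\lambda.$$

In both cases $|W|$ and $V^*_\lambda$ are positive.

*Proof.* Use the construction above. Taking $X_e=X$ in Lemma 3 shows that $W$ consists of all blocks and all element states. In particular $|W|\ge K$. Every chain first enters $W$ at time $\Delta$, so $V^*_\lambda=\lambda^\Delta$.

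Suppose $X_1,X_2$ split the instance. On each edge, assign $X_1$ to one endpoint and $X_2$ to the other. The resulting sets (3) partition $W$, and Lemma 1(a) gives the first claim.

Now suppose the instance is not splittable. Fix $\mathcal M$ and let $J=\{\ell:B_\ell\subseteq U^A_{\mathcal M}\}$. By Lemma 3, the other blocks are disjoint from $U^A_{\mathcal M}$.

If $J$ contained both endpoints of an edge, their blocks would lie in different, hence disjoint, accepting BSCCs. Lemma 3 would give two disjoint subsets of $X$, each meeting every $Y$. These extend to a splitting, which is impossible. So $J$ is independent and $y(J)\le1/\rho<1$. It follows that $U^A_{\mathcal M}\neq W$ and
$$|U^A_{\mathcal M}|\le K\,y(J)+N_0\le(1/\rho+\varepsilon)K\le(1/\rho+\varepsilon)|W|.$$

A path that enters a block $B_\ell$ with $\ell\notin J$ at time $\Delta$ must visit a set state before it reaches $U^A_{\mathcal M}$. For each $t\ge1$, the conditional probability that the first such visit occurs at time $\Delta+t$ is at most $\eta$. Therefore
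$$V_\lambda(\mathcal M)\le\lambda^\Delta\Big(y(J)+\sum_{t\ge1}\eta\lambda^t\Big)\le\lambda^\Delta\Big(\frac1\rho+\varepsilon\Big).\qquad∎$$

**Corollary 1.** Fix any DRA $\mathcal A$ and a rational $\lambda\in(0,1)$.

- (a) Neither inequality in (2) can be guaranteed with a constant larger than $1/\rho$, whatever the running time.
- (b) If $\rho=1$, every product has a largest set of accepting states. If $\rho>1$, deciding whether a product has one is NP-complete.
- (c) If $\rho>1$ and P ≠ NP, no polynomial-time algorithm attains a constant fraction $\alpha>1/\rho$ of the optimum of $|U^A_{\mathcal M}|$, or of $V_\lambda(\mathcal M)$. This holds even on products that have a largest set.

*Proof.* Part (a) is trivial for $\rho=1$. Otherwise apply Theorem 2 to $X=\{u\}$, $\mathcal Y=\{\{u\}\}$ and let $\varepsilon\to0$.

In (b), the first claim follows from Theorem 1 and hardness from Theorem 2. A partition of $W$ into accepting end components is a certificate, checked with Lemmas 1(c) and 2.

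For (c), take $\varepsilon<\alpha-1/\rho$. Comparing the value of the returned chain with $\alpha|W|$, or with $\alpha V^*_\lambda$, decides Set Splitting. ∎

The threshold need not be an integer.

**Proposition 1.** Let $H$ be a connected graph with at least one edge and chromatic number $k$. Some state-based DRA with $k$ pairs has $\rho=\chi_f(H)$. Consequently, the values of $\rho$ are exactly $1$ and the rationals at least $2$.

*Proof.* The letters are the vertices and edges of $H$. The states are the letters and a sink, and some vertex is initial. Put $\delta(s,a)=a$ if $s$ and $a$ are an incident vertex and edge, in either order. All other transitions go to the sink. Fix a proper $k$-coloring. Let $F_i$ consist of the vertices of color $i$, and $E_i$ of the other vertices.

A loop outside the sink contains a vertex of $H$. If it contains two, it contains two adjacent ones and so meets every $E_i$. The accepting loops therefore consist of one vertex $v$ and a nonempty set of edges at $v$.

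Mapping such a loop to $v$ is a homomorphism $G_{\mathcal A}\to H$. Mapping $v$ to the loop containing all its edges is a homomorphism $H\to G_{\mathcal A}$. Fact 1 gives $\rho=\chi_f(H)$ and yields every rational at least $2$. Finally, a conflict graph with an edge has $\rho\ge2$, and one without edges, as for a single pair, has $\rho=1$. ∎

### C. Cost of Lowering the Conflict Number

The conflict number depends on the automaton and not only on its language, so a larger equivalent automaton may do better. For integers $1\le r\le k$, define
$$m(k,r)=k_1!\,k_2!\cdots k_r!,$$
where $k_1+\dots+k_r=k$ and any two $k_g$ differ by at most one. Since $a!\,b!>(a-1)!\,(b+1)!$ when $a\ge b+2$, this is the least product of factorials of $r$ nonnegative integers with sum $k$.

The construction keeps one index appearance record [10] for each of $r$ groups of pairs.

**Lemma 4.** Every DRA with $n$ states and $k$ pairs has an equivalent DRA with $n\,m(k,r)$ states and $k$ pairs whose conflict graph is $r$-colorable.

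*Proof.* Split the indices of the pairs into groups of sizes $k_1,\dots,k_r$. A new state is $(s,\pi_1,\dots,\pi_r)$, where $\pi_g$ is an ordering of group $g$. On letter $a$, update $s$ to $s'=\delta(s,a)$. In each ordering, move the indices $i$ with $(a,s')\in E_i$ to the front, keeping their relative order. The pairs ignore the orderings, so the language is unchanged.

For a loop $\ell$, let $Z_g(\ell)$ be the set of indices $i$ of group $g$ such that $\ell$ meets $E_i$. Take a configuration of $\ell$, with ordering $\pi_g$, and follow a closed walk from it that visits exactly $\ell$. The indices of group $g$ that are moved are those of $Z_g(\ell)$, and they finish ahead of all the others. Hence $Z_g(\ell)$ is an initial segment of $\pi_g$.

Color each accepting loop by a group containing a pair that it satisfies. Let $\ell,\ell'$ have color $g$ and share a configuration. Their initial segments are nested, say $Z_g(\ell)\subseteq Z_g(\ell')$. A pair of group $g$ satisfied by $\ell'$ is then satisfied by $\ell\cup\ell'$. So $\ell$ and $\ell'$ are not adjacent. ∎

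For the converse, let
$$\Gamma=\{\#,\mathsf e_1,\dots,\mathsf e_k,\mathsf f_1,\dots,\mathsf f_k\}.$$
Call a finite word over $\Gamma$ *good* if, for some $i$, it contains $\mathsf f_i$ but not $\mathsf e_i$. We use Dilworth's theorem [17]: a finite partial order with no $r+1$ pairwise incomparable elements can be partitioned into $r$ chains, some possibly empty.

**Lemma 5.** Consider a total deterministic transition function over $\Gamma$ on a nonempty set $R$ with $|R|<m(k,r)$. There are a state $s\in R$ and $r+1$ good words, each ending in $\#$ and leading from $s$ to $s$, such that the concatenation of any two different ones is not good.

*Proof.* Let $\pi$ be an ordering of $\{1,\dots,k\}$. List the letters as
$$\#,\ \mathsf f_{\pi(1)},\ \mathsf e_{\pi(1)},\ \dots,\ \mathsf f_{\pi(k)},\ \mathsf e_{\pi(k)},$$
and let $\Gamma_t$ consist of the first $t+1$ of them. Put $R_{2k+1}=R$. For $t=2k,\dots,0$, choose a bottom strongly connected component $R_t$ of the graph of $\Gamma_t$-transitions on $R_{t+1}$. This is possible because $R_{t+1}$ is closed under these transitions. Choose $s(\pi)\in R_0$.

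For $i=\pi(p)$, we construct a word $v_{\pi,i}$ leading from $s(\pi)$ to itself. First read every letter of $\Gamma_{2p-1}$. Then return to $s(\pi)$ inside $R_{2p-1}$, using only those letters. Finally go once around the $\#$-cycle $R_0$. The letters of $v_{\pi,i}$ are exactly $\#$, $\mathsf f_i$, and both $\mathsf e_j$ and $\mathsf f_j$ for each $j$ preceding $i$ in $\pi$.

Since $|R|<m(k,r)$, there is a state $s$ for which $\Pi=\{\pi:s(\pi)=s\}$ satisfies
$$|\Pi|>k!/m(k,r).\tag{4}$$
Write $i\prec j$ if $i$ precedes $j$ in every $\pi\in\Pi$. This is a partial order. Suppose it had a partition into $r$ chains of sizes $k'_1,\dots,k'_r$. Every $\pi\in\Pi$ would be an interleaving of these chains, so
$$|\Pi|\le\frac{k!}{k'_1!\cdots k'_r!}\le\frac{k!}{m(k,r)},$$
contrary to (4). By Dilworth's theorem there are $r+1$ pairwise incomparable indices.

For each such index $i$, let $v_i$ be the concatenation of the words $v_{\pi,i}$ over all $\pi\in\Pi$. It leads from $s$ to $s$ and ends in $\#$. It contains $\mathsf f_i$ and not $\mathsf e_i$, so it is good. For $j\ne i$, it contains $\mathsf e_j$ whenever it contains $\mathsf f_j$.

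If $i$ and $j$ are incomparable, each precedes the other in some ordering of $\Pi$. Then $v_i$ contains $\mathsf e_j$ and $v_j$ contains $\mathsf e_i$. So $v_iv_j$ is not good. ∎

**Theorem 3.** Let $n\ge1$ and $1\le r\le k$ be integers, and let Rabin pairs refer to configurations as in Section II.

1. Every DRA with $n$ states and $k$ pairs has an equivalent DRA with $n\,m(k,r)$ states and $\rho\le r$.
2. There is a DRA $\mathcal A_{n,k}$, independent of $r$, with $n$ states, $k$ pairs and $2k+3$ letters, such that every equivalent DRA with fewer than $n\,m(k,r)$ states has $\rho\ge r+1$. The equivalent DRA may have any number of pairs.

*Proof.* The first claim is Lemma 4.

For the second, use the alphabet $\Gamma\cup\{\mathsf{inc},\mathsf{test}\}$ and the states $\mathbb Z_n$, with $0$ initial. The letter $\mathsf{inc}$ adds one, and all other letters leave the state unchanged. Put $E_i=\{\mathsf e_i\}\times\mathbb Z_n$ and $F_i=\{\mathsf f_i\}\times\mathbb Z_n$, and add $(\mathsf{test},0)$ to $F_1$. For a finite word $u$ and a nonempty $v\in\Gamma^*$, the word $uv^\omega$ is accepted exactly when $v$ is good.

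Let $\mathcal B$ be an equivalent DRA with fewer than $n\,m(k,r)$ states. For $0\le j<n$, let $S_j$ be the set of its states reached by words in $\mathsf{inc}^j\,\Gamma^*$. Each $S_j$ is nonempty and closed under $\Gamma$. After such a word, the continuation $\mathsf{inc}^{\,n-j'}\mathsf{test}^\omega$, with $0\le j'<n$, is accepted exactly when $j=j'$. The sets $S_j$ are therefore disjoint, and one of them has fewer than $m(k,r)$ states.

Apply Lemma 5 to that set, obtaining $s$ and words $v_0,\dots,v_r$. Let $u$ lead $\mathcal B$ to $s$. Reading $v_i$ from the configuration $(\#,s)$ traces a loop $\ell_i$ through $(\#,s)$. This loop is accepting because $uv_i^\omega$ is accepted. For $i\ne j$, the union $\ell_i\cup\ell_j$ is non-accepting because $u(v_iv_j)^\omega$ is rejected. So $G_{\mathcal B}$ contains a clique of size $r+1$. ∎

**Corollary 2.** Every $N$-state DRA equivalent to $\mathcal A_{n,k}$ has
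$$\rho\ge k-\log_2(N/n).$$

*Proof.* The preceding proof shows $N\ge n$, so we may assume $r=\lfloor\rho\rfloor<k$. Theorem 3 and the inequality $t!\ge2^{t-1}$ give $N\ge n\,m(k,r)\ge n\,2^{k-r}$. ∎

For these properties, a blow-up of $2^{o(k)}$ thus leaves the optimal fraction in Corollary 1 at most $(1+o(1))/k$.

**Remark 2.** The lower bound $n\,m(k,r)$ also holds for equivalent deterministic automata whose acceptance condition, on states or transitions, is a disjunction of $r$ Streett conditions (complements of Rabin conditions). Indeed, two of the words $uv_i^\omega$ would satisfy the same disjunct, and by the argument for (1) so would $u(v_iv_j)^\omega$.

Parity conditions are Streett conditions. Conversely, running the transition-based record of [10] on each group gives a disjunction of $r$ parity conditions on $n\,m(k,r)$ states. This is therefore the exact worst-case cost of translating a DRA into a deterministic automaton with a disjunction of $r$ transition-based parity conditions. The case $r=1$ recovers the known factorial cost [11] of the complementation used in [2].

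## V. CASE STUDY

We first revisit the two-pair automaton from the case study of [2], whose pairs are $(\emptyset,\{s_1\})$ and $(\{s_0,s_1\},\{s_2\})$. If one of two loops satisfies the first pair, so does their union. If both satisfy the second pair, so does their union. The conflict graph has no edge, and $\rho=1$. Every product with this automaton therefore has a largest set of accepting states, although there are two pairs.

Next, consider an agent in a ring of five rooms joined by five corridors, under the specification

*"The agent alternates between adjacent rooms and corridors, and eventually keeps to one room and its corridors."*

Proposition 1, with $H$ the 5-cycle, gives a DRA with 11 states, three pairs and $\rho=5/2$. For every IMC, Algorithm 1 makes at least 40% of the potentially accepting states accepting. Guaranteeing 41% is NP-hard, even when 100% is possible.

Finally, Table I evaluates Theorem 3 for $\mathcal A_{1,8}$. Each entry is the exact minimum number of states of an equivalent DRA that guarantees the given fraction for all IMCs.

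| Guaranteed fraction | 1/8 | 1/7 | 1/6 | 1/5 | 1/4 | 1/3 | 1/2 | 1 |
|---|---|---|---|---|---|---|---|---|
| Minimum number of states | 1 | 2 | 4 | 8 | 16 | 72 | 576 | 40320 |

*Table I. Automaton size against the guaranteed fraction of accepting states.*

## VI. CONCLUSIONS

For a fixed DRA, the largest-set result of [2] extends to accepting states up to the factor $\rho(\mathcal A)$ and no further. Unless P = NP, the same factor is the best polynomial-time approximation ratio, both for the number of accepting states and for the discounted probability of reaching them. We also found the exact worst-case number of states needed to lower this factor to any given integer. Two questions remain open: the corresponding count for non-integer targets, and the threshold when every nonzero interval is $[0,1]$, since our construction uses transitions that cannot be switched off.
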